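# The Capacity of Graph Memory: Sharp Thresholds for Spectral Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-DAM (Shi, 2026) stores weighted graphs on $n$ nodes and compares them through the operator norm of their Laplacians. At inverse temperature $\beta$, it is known to store $e^{\alpha n}$ uniformly weighted random graphs when $\alpha<\beta/48$. We determine its capacity. For every basin radius below $1/\sqrt6$ and every $\beta$ bounded away from zero, the capacity is $\exp\{\Theta(\min\{\beta n,n^2\})\}$. It thus becomes exponential in the number of edges, an order that no retrieval rule can exceed. For radii above $1/\sqrt6$, it drops to $e^{\Theta(n)}$. At fixed $\beta$, we find the exact load $\alpha_*(\beta)$ up to which all memories are retrieved. It is given by an explicit variational formula and exceeds $2\beta/3$, which is 32 times the previous bound. The proofs rest on matching lower-tail estimates for the distance between two random Laplacians.

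## 1 Introduction

An associative memory recovers a stored pattern from a corrupted copy, and its basic performance measure is the number of patterns it can hold. This number is linear in the dimension for the network of Hopfield (1982). Dense associative memories (DAMs) raise it to a polynomial (Krotov and Hopfield, 2016) or an exponential (Demircigil et al., 2017; Ramsauer et al., 2021). For some ensembles of vectors, Lucibello and Mézard (2024) computed the exponent by methods of statistical physics.

Much less is known for graphs. Shi (2026) introduced Graph-DAM, which weights each stored graph by its worst-case Dirichlet energy discrepancy from the query. The main theorem there stores about $e^{\alpha n}$ random graphs when $\beta>48\alpha$. To our knowledge, it is the only capacity result for this model, and it has no converse. Since a graph has $\binom n2$ edge weights, even the order of the exponent is unclear. We therefore ask:

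> *How many graphs can a spectral associative memory store, and how does the answer depend on the temperature and the basin radius?*

The answer comes from two scales of randomness in a Laplacian. Two memories can have nearly equal degrees with probability $e^{-O(n)}$, which brings their normalized distance down to about $\sqrt{2/3}$. Coming closer requires deforming the bulk spectrum of a Wigner matrix, which has probability $e^{-\Omega(n^2)}$. We compute the first cost exactly and use the second to separate the memories. Our contributions are as follows.

- We prove that the capacity is $\exp\{\Theta(\min\{\beta n,n^2\})\}$, with both upper and lower bounds (Theorem 3.1).
- For each fixed $\beta$, we identify the sharp threshold for retrieving all memories (Theorem 3.2).
- We show that $1/\sqrt6$ is the critical basin radius, and we find the leading exponent for small radii (Theorem 3.3).

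Retrieval remains exponentially accurate after one step at these larger loads (Theorem 3.4).

**Notations.** Let $[N]=\{1,\dots,N\}$ and $m=\binom n2$. The Euclidean, maximum, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. For $x\in\mathbb R^n$, let $D_x=\operatorname{diag}(x)$, $\bar x=n^{-1}\sum_ux_u$ and $\mu_x=n^{-1}\sum_u\delta_{x_u}$. Relative entropy is written $\mathrm{KL}$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Throughout, $n$ is sufficiently large in terms of all fixed parameters.

## 2 Associative Memories on Random Graph Laplacians

### 2.1 The retrieval operator

We use the model of Shi (2026) without change. A graph $G$ on $[n]$ is a symmetric nonnegative weight matrix $W$ with zero diagonal. We identify it with its Laplacian $L_G=D_{W\mathbf 1}-W$ and set
$$d_n(G,G')=n^{-1/2}\|L_G-L_{G'}\|_{\rm op}.$$
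Given memories $G_1,\dots,G_N$ with Laplacians $L_1,\dots,L_N$, retrieval iterates the map
$$\mathcal T(G)=\sum_{i=1}^Nw_i(G)L_i,\qquad w_i(G)=\frac{e^{-\beta n\,d_n(G,G_i)^2}}{\sum_{j}e^{-\beta n\,d_n(G,G_j)^2}}.$$
Unless stated otherwise, all edge weights of all memories are independent and uniform on $[0,1]$.

### 2.2 Degree profiles and the critical load

After centering and division by $\sqrt n$, a degree has approximately the law $\gamma=\mathcal N(0,1/12)$. We describe the degrees of a memory and of a competitor by a probability measure $\pi(da,db)=\pi_1(da)\pi^a(db)$ on $\mathbb R^2$. For $z>0$, define
$$\psi_z(x)=z+\frac1{12}\Big(\frac1{z-x}+\frac1{z+x}\Big)\ \text{ if }|x|<z,\qquad \psi_z(x)=+\infty\ \text{ otherwise},$$
$$H_1(\pi)=\mathrm{KL}(\pi_1\|\gamma),\qquad H_2(\pi)=\mathrm{KL}(\pi\|\pi_1\otimes\gamma),\qquad s_z(\pi)=\int\psi_z(a-b)\,d\pi .$$
The *critical load* is
$$\alpha_*(\beta)=\inf_{z>0}\ \inf_\pi\ \max\big\{H_1(\pi),\ H_2(\pi)+\beta s_z(\pi)^2\big\}.\tag{1}$$

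Informally, among $e^{\alpha n}$ memories, one with degree profile $\pi_1$ appears once $\alpha>H_1$. It has about $e^{(\alpha-H_2)n}$ competitors within distance $s_z$. Together they outweigh it once $\alpha>H_2+\beta s_z^2$.

## 3 Storage and Retrieval Guarantees

### 3.1 Storage Capacity

**Definition 3.1 (Storage; Shi, 2026).** Let $B_i(r)=\{G:d_n(G,G_i)<r\}$. The memories are *stored at radius $r$* if these basins are pairwise disjoint, each contains exactly one fixed point of $\mathcal T$, and the iterates from every point of a basin converge to its fixed point.

**Theorem 3.1 (Capacity across temperatures).** *Fix $0<r<1/\sqrt6$ and $\beta_0,\varepsilon>0$, and put $\alpha_\pm=\frac23(1\pm\sqrt6\,r)\pm\varepsilon$. There are $c,C>0$ such that the following hold for every $\beta=\beta_n\ge\beta_0$.*

1. *If $\log N\le\min\{\alpha_-\beta n,\ cn^2\}$, the memories are stored at radius $r$ with probability at least $1-e^{-cn^2}$.*
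2. *If $\beta\le cn$ and $\log N\ge\alpha_+\beta n+Cn$, then w.h.p. some $B_i(r)$ contains no fixed point.*
3. *If $\log N\ge Cn^2$, no family of $N$ graphs with weights in $[0,1]$ has disjoint basins of radius $r$.*

**Remark 3.1.** The logarithm of the capacity therefore has order $\min\{\beta n,n^2\}$. For $1\ll\beta\ll n$, its ratio to $\beta n$ lies asymptotically between $\frac23(1-\sqrt6r)$ and $\frac23(1+\sqrt6r)$, and these bounds meet as $r\to0$. At the radius $1/(8\sqrt6)$ used by Shi (2026), part 1 replaces $\beta/48$ by $(7/12-\varepsilon)\beta$. Part 3 applies to every retrieval rule.

**Remark 3.2.** The proof of part 1 applies to any fixed i.i.d. weight law on $[0,1]$ with variance $v>0$, including dense Erdős–Rényi graphs. The range becomes $r<\sqrt{2v}$, with $\alpha_-=8v(1-r/\sqrt{2v})-\varepsilon$.

At fixed temperature, we obtain the exact exponent.

**Theorem 3.2 (Sharp storage threshold).** *Fix $\beta>0$ and $\alpha>0$.*

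1. *If $\alpha<\alpha_*(\beta)$, there is $r_0>0$ such that, for each fixed $r\in(0,r_0]$ and $N\le e^{\alpha n}$, the memories are w.h.p. stored at radius $r$.*
2. *If $\alpha>\alpha_*(\beta)$, there is $r_0\in(0,1/2]$ such that, for $N\ge e^{\alpha n}$, w.h.p. some memory satisfies*
$$d_n(\mathcal T(G),G_i)>1/2\quad\text{for all }G\in B_i(r_0).$$
*In particular, storage fails at every radius $r\le r_0$.*
3. *With $\Phi_{z,\theta}(a)=\int e^{-\theta\psi_z(a-b)}\gamma(db)$,*
$$\alpha_*(\beta)=\inf_{z>0}\ \sup_{p,\theta>0}\mathcal A(z,p,\theta),\qquad \mathcal A(z,p,\theta)=-\frac1{p+1}\Big(\log\int\Phi_{z,\theta}^p\,d\gamma+\frac{p\theta^2}{4\beta}\Big).\tag{2}$$
*Moreover, $\alpha_*(\beta)>2\beta/3$ for all $\beta$, the ratio $\alpha_*(\beta)/\beta$ diverges as $\beta\to0$, and*
$$\alpha_*(\beta)=\frac{2\beta}3+\frac12\log\frac{2\beta}3+o(1)\qquad(\beta\to\infty).$$

**Remark 3.3.** Above the threshold, some memory has no fixed point near it, and even its uncorrupted query is sent a distance more than $1/2$ away. Accurate retrieval of all memories thus fails whichever basin radius is chosen.

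**Theorem 3.3 (Dependence on the radius).**

1. *Fix $r>1/\sqrt6$ and $\beta_0>0$. There are $c,C>0$ with the following properties. If $N\le e^{cn}$ and $\beta\ge\beta_0$, the memories are w.h.p. stored at radius $r$. If $N\ge e^{Cn}$, then w.h.p. two basins intersect.*
2. *There are absolute constants $c,C>0$ such that the following hold for $r=r_n\in(0,1]$. If $N\le(c/r)^{m/2}$ and $\beta\ge nr^{-2}\log(2/r)$, the memories are w.h.p. stored at radius $r$. If $N\ge(C/r)^{m/2}$, then w.h.p. two basins intersect.*

### 3.2 Retrieval and Spectral Guarantees

**Theorem 3.4 (Retrieval error).** *In the setting of Theorem 3.1(1) or Theorem 3.2(1), there is $\eta>0$ such that the following holds with the probability stated there. For every $i$, every starting point in $B_i(r)$ and every $t\ge1$, the $t$-th iterate $L^{(t)}$ and the fixed point $L_i^\star$ satisfy*
$$\|L^{(t)}-L_i\|_{\rm op}\le e^{-\eta\beta n},\qquad\|L^{(t)}-L_i^\star\|_{\rm op}\le e^{-\eta\beta nt}.$$
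*Consequently, the ordered eigenvalues of $L^{(t)}$ and $L_i$ differ by at most $e^{-\eta\beta n}$, and $\|e^{-\tau L^{(t)}}-e^{-\tau L_i}\|_{\rm op}\le\tau e^{-\eta\beta n}$ for all $\tau>0$.*

For $\beta$ of order $n$, one step thus retrieves any of $e^{\Theta(n^2)}$ memories with error $e^{-\Omega(n^2)}$.

## 4 Conclusion and Limitations

We determined the order of the log-capacity of Graph-DAM, its critical radius, and its exact threshold at fixed temperature. The exact threshold concerns uniform weights and small radii. We do not identify the best constant for a prescribed radius, including the constant in front of $n^2$, and we do not treat $r=1/\sqrt6$. All results are asymptotic, and we report no experiments.

## Appendix A. Related Work

**Capacity of dense associative memories.** Demircigil et al. (2017) and Ramsauer et al. (2021) proved exponential lower bounds for vector patterns. Lucibello and Mézard (2024) viewed the interference as a random energy model and distinguished retrieval of a typical pattern from retrieval of all patterns. Their lower bound for the latter is tight for spherical patterns and leaves a gap for Gaussian ones. Petrova, Polyachenko and State (2026) extended the spherical analysis to thermal noise. The balance of entropy and energy in (1) follows this picture. Those analyses use inner products and do not cover the operator norm.

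**Random Laplacians.** Bryc, Dembo and Jiang (2006) identified the limiting spectrum as the free convolution of a Gaussian and a semicircle law. Campbell, Luh and O'Rourke (2026) proved universal Gumbel fluctuations of the largest eigenvalue. Hazra, den Hollander and Markering (2023) studied large deviations of the norm at scale $n$. We need the lower tail at scale $\sqrt n$, conditionally on one of two graphs.

**Borrowed techniques.** Spectral concentration at speed $n^2$ via Talagrand's inequality is due to Guionnet and Zeitouni (2000). The function $\psi_z$ symmetrizes the known edge formula for free convolution with a semicircle (Biane, 1997; Lehner, 1999). Lemma B.3 moves weights along the Stein kernel of the uniform law, and Lemma B.6 uses Lindeberg's replacement method. The Gaussian comparison, packing and birthday arguments are standard.

**Relation to Graph-DAM.** The model, the contraction argument of Lemma B.1 and the spectral consequences in Theorem 3.4 follow Shi (2026). The separation estimate there already has speed $n^2$, so that argument can be adapted to give some $e^{cn^2}$ lower bound for small radii and growing $\beta$. It passes through the Frobenius norm and bounds all competitors by the nearest one. It therefore yields neither the critical radius nor the critical load, and it gives no upper bound.

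## Appendix B. Proofs

The argument has three parts.

- We reduce storage to an interference sum and estimate distances between memories (B.1).
- We construct memories with many close competitors and show that they are not retrieved (B.2).
- We deduce the theorems (B.3–B.6). For Theorem 3.2, this requires a matching upper bound on the interference.

View $\chi\in\mathbb R^m$ as a symmetric matrix with zero diagonal, and put
$$A(\chi)=n^{-1/2}\chi,\quad g(\chi)=A(\chi)\mathbf 1,\quad X(\chi)=D_{g(\chi)}-A(\chi),\quad\mathcal K_s=\{\chi:\|X(\chi)\|_{\rm op}\le s\}.$$
The diagonal entries and the Frobenius norm of $X(\chi)$ give
$$\|X(\chi)\|_{\rm op}\ge\|g(\chi)\|_\infty,\qquad\|X(\chi)\|_{\rm op}\ge\sqrt2\,\|\chi\|/n.\tag{3}$$
The centered weights $\xi_i$ of $G_i$ are uniform on $\Omega=[-\frac12,\frac12]^m$, and $d_{ij}:=d_n(G_i,G_j)=\|X(\xi_i-\xi_j)\|_{\rm op}$. Since $0\preceq L_i\preceq nI$, we have $d_{ij}\le\sqrt n$.

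Below, $\xi,\xi'$ are independent and uniform on $\Omega$. The vector $\zeta\in[-1,1]^m$ has i.i.d. coordinates with a fixed symmetric law of variance $\sigma^2>0$. We will take $\zeta=\xi$, with $\sigma^2=1/12$, or $\zeta=\xi-\xi'$, with $\sigma^2=1/6$. We use the following published results.

- **(F1)** (Talagrand, 1995.) If $f$ is convex and 1-Lipschitz, then $\mathbb P(|f(\zeta)-\mathbb Ef(\zeta)|>t)\le Ce^{-ct^2}$, with absolute constants.
- **(F2)** (Pastur, 1972.) If $x\in\mathbb R^n$ is deterministic and $\mu_x\to\mu$ weakly, the empirical spectral measure of $D_x-A(\zeta)$ converges weakly in probability to a law $\nu$. With $R_\nu(w)=\int(w-\lambda)^{-1}\nu(d\lambda)$, it satisfies $R_\nu(w)=R_\mu(w-\sigma^2R_\nu(w))$ for $\operatorname{Im}w>0$. For $x=0$, $\nu$ is the semicircle law on $[-2\sigma,2\sigma]$.
- **(F3)** (Brailovskaya and van Handel, 2024, §2.2.1, specialized.) Let $\zeta^{\rm G}$ have i.i.d. $\mathcal N(0,\sigma^2)$ coordinates. For every deterministic $x$, with probability at least $1-1/n$,
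$$\lambda_{\max}(D_x-A(\zeta))\le\mathbb E\lambda_{\max}(D_x-A(\zeta^{\rm G}))+Cn^{-1/6}\log n,$$
where $C$ is absolute.
- **(F4)** (Sudakov–Fernique; Adler and Taylor, 2007, §2.2.) If two bounded Gaussian processes have equal means and the second has larger increment variances, then the second has the larger expected supremum.
- **(F5)** (Prékopa, 1973.) A convolution of log-concave functions is log-concave.

### B.1 Interference and separation

**Lemma B.1.** *Suppose $d_{ij}\ge2r$ for all $i\ne j$, and let $S_i=\sum_{j\ne i}e^{-\beta nd_{ij}(d_{ij}-2r)}$. On the closure of $B_i(r)$, we have $d_n(\mathcal T(G),G_i)\le\sqrt nS_i$, and $\mathcal T$ is $8\beta n^2S_i$-Lipschitz. If $\sqrt nS_i<r$ and $8\beta n^2S_i<1$ for all $i$, the memories are stored at radius $r$.*

*Proof.* Put $q_j=w_j/w_i=e^{-\beta nf_j}$, where $f_j(G)=d_n(G,G_j)^2-d_n(G,G_i)^2$. On the closed basin, $f_j\ge(d_{ij}-r)^2-r^2$, and $f_j$ has Lipschitz constant at most $2d_{ij}+4r\le4\sqrt n$. Hence $q=(q_j)_{j\ne i}$ satisfies $\|q\|_1\le S_i$ and is $4\beta n^{3/2}S_i$-Lipschitz into $\ell^1$. Now
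$$\mathcal T(G)-L_i=\sum_{j\ne i}\frac{q_j}{1+\|q\|_1}(L_j-L_i),$$
and $q\mapsto q/(1+\|q\|_1)$ is 2-Lipschitz in $\ell^1$. This gives both bounds. Under the last hypothesis, $\mathcal T$ is a contraction from the closed basin into the open one, and Banach's theorem applies. ∎

We need a Lipschitz version of $\psi_z$. For $K>0$ and $z,x\in\mathbb R$, set
$$\iota_K(y)=\max_{0\le q\le K}(2q-q^2y),\qquad\psi_z^K(x)=z+\tfrac1{12}\big(\iota_K(z-x)+\iota_K(z+x)\big).$$
As $K\to\infty$, $\iota_K(y)$ increases to $1/y$ for $y>0$ and to $+\infty$ for $y\le0$. Thus $\psi_z^K$ increases to $\psi_z$ for $z>0$ and to $+\infty$ for $z\le0$. It is at least $z$, even and convex in $x$, and Lipschitz in $(z,x)$.

**Lemma B.2.** *The following hold, with $c_1>0$ depending on the fixed parameters.*

*(a) Fix $0<s<2\sigma$. With probability at least $1-e^{-c_1n^2}$, the Euclidean distance from $\zeta$ to $\mathcal K_s$ is at least $c_1n$.*

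*(b) Let $\sigma^2=1/6$, fix $K,M,\varepsilon>0$, and put $E_K(\mu)=\min_{|z|,|t|\le M+1}\int\psi_z^K(x-t)\,\mu(dx)$. With probability at least $1-e^{-c_1n^2}$,*
$$\|X(\zeta)\|_{\rm op}\ge\min\{M,\ E_K(\mu_{g(\zeta)})-\varepsilon\}.$$

*(c) Let $\sigma^2=1/6$ and fix $\varepsilon,z>0$. For deterministic $x\in(-z,z)^n$, with probability tending to one uniformly in $x$,*
$$\|D_x-A(\zeta)\|_{\rm op}\le\varepsilon+z+\max_\pm\frac1{6n}\sum_u\frac1{z\pm x_u}.$$

*Proof.* Write $A=A(\zeta)$. For a symmetric matrix $Q$, let
$$\Psi_s(Q)=\Big(\frac1n\sum_k(|\lambda_k(Q)|-s)_+^2\Big)^{1/2}=n^{-1/2}\min_{\|Q'\|_{\rm op}\le s}\|Q-Q'\|_{\rm F}.$$
This function is even and convex. The quantity $\Psi_s(D_x-A)$ is $\sqrt2/n$-Lipschitz in $\zeta$, and it is 1-Lipschitz in $s$ and in $x$ for the maximum norm. Fix $M,c_0>0$ and apply (F1) on a fine grid of $e^{O(n)}$ pairs $(x,s)$. With probability at least $1-e^{-cn^2}$,
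$$\Psi_s(D_x-A)\ge\mathbb E\Psi_s(D_x-A)-c_0/2\quad\text{for all }x\in[-M,M]^n,\ s\in[0,M].\tag{4}$$

(a) Since $A$ and $-A$ have the same law, evenness and convexity give
$$\mathbb E\Psi_s(D_x-A)=\tfrac12\mathbb E[\Psi_s(A-D_x)+\Psi_s(A+D_x)]\ge\mathbb E\Psi_s(A)\ge c_0$$
for some $c_0>0$, by the semicircle law. Take $M=s$ in (4). For $\chi\in\mathcal K_s$, (3) allows $x=g(\chi)$, so
$$c_0/2\le\Psi_s(D_{g(\chi)}-A)\le\Psi_s(X(\chi))+\sqrt2\|\zeta-\chi\|/n=\sqrt2\|\zeta-\chi\|/n.$$

(b) It suffices to find $c_0>0$ such that $\mathbb E\Psi_s(D_x-A)\ge c_0$ whenever $x\in[-M,M]^n$ and $0\le s\le\min\{M,E_K(\mu_x)-\varepsilon\}$. Indeed, a violation of (b) would then contradict (4) at $x=g(\zeta)$ and $s=\|X(\zeta)\|_{\rm op}$.

Suppose there is no such $c_0$. Along a subsequence of admissible pairs $(x,s_n)$, we have $\mu_x\to\mu$, $s_n\to s$ and $\mathbb E\Psi_{s_n}(D_x-A)\to0$. The law $\nu$ in (F2) is then supported on $[-s,s]$. Also $s\le E_K(\mu)-\varepsilon$, because $E_K$ is weakly continuous on laws on $[-M,M]$.

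The analytic function $\omega(w)=w-R_\nu(w)/6$ preserves each open half-plane. On $(s,\infty)$ it is real with $\omega'\ge1$, so it maps this interval onto a half-line $I$. Just above each point of $I$, (F2) gives $R_\mu=R_\nu\circ\omega^{-1}$. Hence $R_\mu$ has continuous real boundary values on $I$, and $\mu(I)=0$ by Stieltjes inversion.

Take $s<s'<s+\min\{\varepsilon,1\}$ and $z_+=\omega(s')$, and define $z_-$ in the same way from the reflected measures. Then $z_\pm\in[-M,M+1]$, we have $z_\pm\mp x>0$ on the support of $\mu$, and
$$s'=z_\pm+\frac16\int\frac{\mu(dx)}{z_\pm\mp x}.$$
Average these two identities, with $z=(z_++z_-)/2$ and $t=(z_+-z_-)/2$. This gives $s'=\int\psi_z(x-t)\mu(dx)\ge E_K(\mu)\ge s+\varepsilon$, a contradiction.

(c) Adding an independent $\mathcal N(0,2\sigma^2/n)$ diagonal to $A(\zeta^{\rm G})$ can only increase the expectation in (F3), by Jensen's inequality. Between unit vectors $y,y'$, the resulting quadratic form has increment variance $4\sigma^2(1-\langle y,y'\rangle^2)/n\le4\sigma^2\|y-y'\|^2/n$. Let $Z$ be a standard Gaussian vector. By (F4) and completing the square, that expectation is at most
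$$\mathbb E\max_{\|y\|=1}\Big[z-\sum_u(z-x_u)y_u^2+\frac{2\sigma}{\sqrt n}\langle Z,y\rangle\Big]\le z+\frac{\sigma^2}n\sum_u\frac1{z-x_u}.$$
Apply (F3) to $(x,\zeta)$ and to $(-x,-\zeta)$. ∎

### B.2 Crowded memories

The degrees of a graph depend on its edges. The next lemma shows that we may nevertheless prescribe them at Gaussian cost while leaving the rest of the matrix typical. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and
$$Y(a,\chi)=\Pi(D_a-A(\chi))\Pi,\qquad\mathcal R_T=\{a\in[-T,T]^n:|\bar a|\le n^{-1/3}\}.$$
Since $X(\chi)\mathbf 1=0$, we have $X(\chi)=Y(g(\chi),\chi)$.

**Lemma B.3.** *Fix $T,\varepsilon>0$ and let $n\ge n_0(T,\varepsilon)$. Let $\mathcal S\subseteq\mathcal R_T$ be Borel, and let $\mathcal U$ be a Borel set of symmetric matrices with $\mathbb P(Y(a,\xi)\in\mathcal U)\ge1/2$ for every $a\in\mathcal S$. Then*
$$\mathbb P\big(\operatorname{dist}_{\rm op}(X(\xi),\mathcal U)<\varepsilon\big)\ge e^{-\varepsilon n}\gamma^{\otimes n}(\mathcal S).$$

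*Proof.* Assume $\gamma^{\otimes n}(\mathcal S)>0$. All error terms below are uniform in $\mathcal S$ and $\mathcal U$. Independently of each other and of $\xi$, draw $a$ from $\gamma^{\otimes n}$ conditioned on $\mathcal S$ and draw $U$ uniformly from $[-\ell,\ell]^n$, where $\ell=n^{-1/4}$. Put $g=g(\xi)$, $b=g+U$ and $h=a-b$. Define
$$\tilde\xi_{uv}=\xi_{uv}+n^{-1/2}(h_u+h_v)\Gamma_{uv},\qquad\Gamma_{uv}=\tfrac32-6\xi_{uv}^2\ \ (u\ne v),\qquad\Gamma_{uu}=0.$$
For $u\neq v$, $\Gamma_{uv}$ has mean one and vanishes at $\xi_{uv}=\pm\frac12$. For fixed $h$ with $\|h\|_\infty\le\log n$, the map $\xi\mapsto\tilde\xi$ is therefore a coordinatewise increasing diffeomorphism of $\Omega$.

*Typical behavior.* With high probability,
$$\|h\|_\infty\le\log n,\quad\|\Gamma-\mathbf 1\mathbf 1^\top\|_{\rm op}\le C\sqrt n,\quad\|n^{-1}\Gamma\mathbf 1-\mathbf 1\|_\infty\le n^{-2/5},\quad\|n^{-1}\Gamma h\|_\infty\le2n^{-1/3}.\tag{5}$$
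The first and third bounds follow from Hoeffding's inequality. The second is the standard norm bound for symmetric matrices with independent bounded centered entries.

For the fourth, Hoeffding's inequality gives $n^{-1}(\Gamma a)_u=\bar a+O(n^{-2/5})$ and $n^{-1}(\Gamma U)_u=O(n^{-2/5})$ for all $u$. Also,
$$n^{-1}(\Gamma g)_u=n^{-3/2}\sum_v\Gamma_{uv}\xi_{uv}+n^{-3/2}\sum_{v<v',\ v,v'\ne u}(\Gamma_{uv}+\Gamma_{uv'})\xi_{vv'}.$$
The first term is $O(n^{-1/2})$. The second is w.h.p. $O(n^{-2/5})$ for all $u$, by Hoeffding's inequality conditionally on row $u$.

*Effect on the Laplacian.* We have $A(\tilde\xi)=A(\xi)+n^{-1}(D_h\Gamma+\Gamma D_h)$. On (5), it follows that $\|g(\tilde\xi)-g-h\|_\infty\le3n^{-1/3}$, and hence
$$\|g(\tilde\xi)-a\|_\infty\le\ell':=\ell+3n^{-1/3}.\tag{6}$$
Since $\Pi\mathbf 1=0$, (5) also gives $\|\Pi(A(\tilde\xi)-A(\xi))\Pi\|_{\rm op}=O(n^{-1/2}\log n)$. Therefore $\|X(\tilde\xi)-Y(a,\xi)\|_{\rm op}<\varepsilon$.

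*Effect on volume.* On (5), the Jacobian $J$ of $\xi\mapsto\tilde\xi$ at fixed $h$ satisfies
$$\log J=\sum_{u<v}\log\Big(1-\frac{12\,\xi_{uv}(h_u+h_v)}{\sqrt n}\Big)=-12\langle h,g\rangle-\frac{72}n\sum_{u<v}\xi_{uv}^2(h_u+h_v)^2+o(n).$$
By (5), $h^\top\Gamma h=o(n^2)$ and $\langle h,\mathbf 1\rangle^2=h^\top\Gamma h+O(\sqrt n\|h\|^2)=o(n^2)$. Thus both of the sums
$$\sum_{u<v}(h_u+h_v)^2=(n-2)\|h\|^2+\langle h,\mathbf 1\rangle^2,\qquad\sum_{u<v}\Gamma_{uv}(h_u+h_v)^2=\sum_uh_u^2(\Gamma\mathbf 1)_u+h^\top\Gamma h$$
equal $n\|h\|^2+o(n^2)$. Using $\xi_{uv}^2=\frac14-\frac16\Gamma_{uv}$ and $\langle h,U\rangle=o(n)$, we get
$$\log J=-12\langle h,b\rangle-6\|h\|^2+o(n)=-6\|a\|^2+6\|b\|^2+o(n).$$
So $\varphi(a)=e^{o(n)}\varphi(b)J$, where $\varphi$ is the density of $\gamma^{\otimes n}$.

*Conclusion.* The event that (5) holds and $Y(a,\xi)\in\mathcal U$ has probability at least $1/3$. The joint density of $(a,b,\xi)$ is at most $\varphi(a)(2\ell)^{-n}/\gamma^{\otimes n}(\mathcal S)$. Integrate over this event and change variables from $\xi$ to $\tilde\xi$ at fixed $(a,b)$. By (6),
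$$\frac{\gamma^{\otimes n}(\mathcal S)}3\le\frac{e^{o(n)}}{(2\ell)^n}\int_\Omega\iint\varphi(b)\,\mathbb 1\{\|a-g(\tilde\xi)\|_\infty\le\ell'\}\,\mathbb 1\{\operatorname{dist}_{\rm op}(X(\tilde\xi),\mathcal U)<\varepsilon\}\,da\,db\,d\tilde\xi.$$
The integrals over $a$ and $b$ contribute $(2\ell')^n$, and $(\ell'/\ell)^n=e^{o(n)}$. ∎

Call $\chi\in\Omega$ *$(s,k)$-crowded* if $\mathbb P(\|X(\chi-\xi')\|_{\rm op}\le s)\ge e^{-kn}$.

**Lemma B.4.** *Fix $z,\pi$ and numbers $k_1>H_1(\pi)$, $k_2>H_2(\pi)$ and $s>s_z(\pi)$. Then $\xi$ is $(s,k_2)$-crowded with probability at least $e^{-k_1n}$.*

*Proof.* Both $H_1$ and $H_2$ are convex, by joint convexity of relative entropy. Averaging $\pi$ with its image under $(a,b)\mapsto(-a,-b)$ therefore preserves the hypotheses. So does conditioning on $|a|\le T'$ for large $T'$, by dominated convergence. Since $|a-b|<z$ almost surely, we may assume that $\pi$ is symmetric and supported on some $[-T,T]^2$. Choose $\varepsilon>0$ with $H_1+3\varepsilon<k_1$, $H_2+3\varepsilon<k_2$ and $s_z+4\varepsilon<s$.

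Call $(a,b)\in\mathcal R_T^2$ *typical* if $\|a-b\|_\infty<z$ and
$$\frac1n\sum_u\log\frac{d\pi_1}{d\gamma}(a_u)\le H_1+\varepsilon,\qquad\frac1n\sum_u\log\frac{d\pi^{a_u}}{d\gamma}(b_u)\le H_2+\varepsilon,$$
$$z+\max_\pm\frac1{6n}\sum_u\frac1{z\pm(a_u-b_u)}\le s_z+\varepsilon.$$
Under $\pi^{\otimes n}$, the pair is typical w.h.p., by symmetry, Chebyshev's inequality and the law of large numbers.

Let $\mathcal S_a=\{b:(a,b)\text{ is typical}\}$. Let $\mathcal S$ be the set of $a$ for which $\mathcal S_a$ has conditional probability at least $1/2$. Then $\pi_1^{\otimes n}(\mathcal S)\ge1/2$, and the bounds on the likelihood ratios give
$$\gamma^{\otimes n}(\mathcal S)\ge\tfrac12e^{-n(H_1+\varepsilon)},\qquad\gamma^{\otimes n}(\mathcal S_a)\ge\tfrac12e^{-n(H_2+\varepsilon)}\quad(a\in\mathcal S).$$

Fix $a\in\mathcal S$ and put $f(\xi,b)=\mathbb P_{\xi'}(\|Y(a,\xi)-Y(b,\xi')\|_{\rm op}>s-2\varepsilon)$. The norm here is at most $\|D_{a-b}-A(\xi-\xi')\|_{\rm op}$. So Lemma B.2(c) gives $\mathbb E_\xi f(\xi,b)\le1/8$ for all $b\in\mathcal S_a$.

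Apply Markov's inequality twice. With probability at least $1/2$ over $\xi$, the set $\{b\in\mathcal S_a:f(\xi,b)\le1/2\}$ carries at least half the Gaussian measure of $\mathcal S_a$. For such $\xi$, apply Lemma B.3 to this set and to the closed ball of radius $s-2\varepsilon$ about $Y(a,\xi)$. It shows that $Y(a,\xi)$ belongs to
$$\mathcal U=\{Q:\mathbb P(\|X(\xi')-Q\|_{\rm op}\le s-\varepsilon)\ge e^{-k_2n}\}.$$

Thus $\mathbb P(Y(a,\xi)\in\mathcal U)\ge1/2$ for every $a\in\mathcal S$. By Lemma B.3 again, $X(\xi)$ is within $\varepsilon$ of $\mathcal U$ with probability at least $e^{-k_1n}$. Every such $\xi$ is $(s,k_2)$-crowded. ∎

Taking $z=1/\sqrt6$ and $\pi$ uniform on a small square about the origin shows that
$$\text{for every }s>\sqrt{2/3},\text{ Lemma B.4 applies with some finite }k_1,k_2.\tag{7}$$

**Lemma B.5.** *Let $s,k_1,k_2$ be as in Lemma B.4, and fix $r,\eta>0$.*

*(a) If $\log N\ge(\max\{k_1,k_2\}+\eta)n$, then w.h.p. $d_{ij}\le s$ for some $i\ne j$.*

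*(b) There is $c>0$ such that, if $\beta\le cn$ and $\log N\ge(\max\{k_1,\ k_2+\beta s(s+2r)\}+\eta)n$, then w.h.p. some $i$ satisfies $d_n(\mathcal T(G),G_i)>1/2$ for all $G\in B_i(r)$.*

*Proof.* Let $N_0=\lceil ne^{k_1n}\rceil\le N/2$. With probability at least $1-e^{-n}$, one of the first $N_0$ memories is crowded. Let $i$ be the first such index. Given these $N_0$ memories, the number of $j>N_0$ with $d_{ij}\le s$ is binomial with mean at least $Ne^{-k_2n}/2\to\infty$. So w.h.p. it is at least $Ne^{-k_2n}/4$. This proves (a).

For (b), use Lemma B.2(a) with $\sigma^2=1/12$, noting that $1/2<2\sigma$. W.h.p., for every $l\le N_0$, the convex set $\xi_l+\mathcal K_{1/2}$ has Euclidean distance at least $c_1n$ from the origin. Let $y_l$ be the unit vector toward its nearest point (a fixed unit vector if that point is $0$). Then $y_l$ depends only on $\xi_l$, and on this event
$$\langle y_l,\chi\rangle\ge c_1n\quad\text{for all }\chi\in\xi_l+\mathcal K_{1/2}.\tag{8}$$
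Let $I_l=\{j\ne l:\langle y_l,\xi_j\rangle>c_1n/2\}$. Hoeffding's inequality gives $\mathbb E|I_l|\le Ne^{-c_1^2n^2/2}$. By Markov's inequality and a union bound, w.h.p. $|I_l|\le Ne^{-c_1^2n^2/4}$ for all $l\le N_0$.

Now let $t=d_n(G,G_i)<r$. The denominator of the Gibbs weights is at least $\frac14Ne^{-k_2n-\beta n(s+t)^2}$. Since $(s+t)^2-t^2\le s(s+2r)$,
$$w_i(G)\le4e^{-\eta n},\qquad\sum_{j\in I_i}w_j(G)\le4\exp\{k_2n+\beta n(s+r)^2-c_1^2n^2/4\}.$$
Both bounds are $o(1)$ if $c(s+r)^2<c_1^2/4$. As $\|\xi_j\|\le n$, we obtain $\langle y_i,\sum_jw_j(G)\xi_j\rangle\le c_1n/2+o(n)$. By (8), the centered weights of $\mathcal T(G)$ lie outside $\xi_i+\mathcal K_{1/2}$. ∎

### B.3 Proof of Theorem 3.1

At $s=\sqrt{2/3}$, we have $s(s\pm2r)=\frac23(1\pm\sqrt6r)$.

**1. Storage.** Choose $2r<s<\sqrt{2/3}$ with $s(s-2r)\ge\alpha_-+\varepsilon/2$. By Lemma B.2(a), all $d_{ij}$ exceed $s$ except with probability $N^2e^{-c_1n^2}$. This is at most $e^{-cn^2}$ when $c\le c_1/3$. On the good event,
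$$S_i\le Ne^{-\beta ns(s-2r)}\le e^{-\varepsilon\beta n/2}.\tag{9}$$
Lemma B.1 applies for large $n$, uniformly in $\beta\ge\beta_0$.

**2. Failure.** Choose $s>\sqrt{2/3}$ with $s(s+2r)\le\alpha_+$. Apply (7) and Lemma B.5(b), with $\eta=1$ and $C\ge k_1+k_2+1$. Since $r<1/2$, the resulting basin contains no fixed point.

**3. Packing.** By (7), a $(1,k_2)$-crowded point exists, so $\operatorname{vol}(\mathcal K_1)\ge e^{-k_2n}\ge2^{-m}$. By (3), $\Omega+\mathcal K_1$ lies in the Euclidean ball of radius $2n$ in $\mathbb R^m$. This ball has volume at most $C_1^m$ for an absolute constant $C_1$.

For $r\le1$, take points of $\Omega$ with pairwise $d_n$-distances at least $r$. The translates of $\mathcal K_{r/2}$ centered at them have disjoint interiors and lie in this ball. The number of points is therefore at most
$$(4C_1/r)^m.\tag{10}$$
Memories with disjoint basins form such a set. ∎

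### B.4 Proof of Theorem 3.2

We first establish part 3, which the proof of part 1 uses.

**The formula (2).** Fix $z>0$, write $\Phi=\Phi_{z,\theta}$, and let $V\geq\beta z^2$ be the inner infimum in (1). The Gibbs variational principle, applied to $\pi^a$ and then to $\pi_1$, gives
$$\min_\pi\{H_1/p+H_2+\theta s_z\}=-\frac1p\log\int\Phi^p\,d\gamma.\tag{11}$$
The minimizer is $\pi^a(db)\propto e^{-\theta\psi_z(a-b)}\gamma(db)$ with $\pi_1\propto\Phi^p\gamma$. Since $\beta s^2\ge\theta s-\theta^2/(4\beta)$, (11) implies $V\ge\mathcal A(z,p,\theta)$.

Conversely, let $0<\alpha<V$. Let $\mathcal C\subseteq[0,\infty)^3$ consist of the triples that dominate $(H_1,H_2,s_z)(\pi)$ coordinatewise for some $\pi$. This set is convex and disjoint from the convex set
$$\mathcal D=\{(k_1,k_2,s)\in\mathbb R^3:k_1\le\alpha,\ k_2+\beta s^2\le\alpha\}.$$
Hence some $\lambda\ne0$ satisfies $\inf_{\mathcal C}\langle\lambda,\cdot\rangle\ge\sup_{\mathcal D}\langle\lambda,\cdot\rangle$. Its coordinates are nonnegative because $\mathcal C$ is upward closed.

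If $\lambda_2=0$, finiteness of the supremum forces $\lambda_3=0$, and then $k_1\ge\alpha$ on $\mathcal C$. This is false, as one sees by taking $a\sim\gamma$ and $b-a$ independent and uniform on $[-z/2,z/2]$. So we may set $\lambda_2=1$, and
$$\lambda_1k_1+k_2+\lambda_3s\ge(1+\lambda_1)\alpha+\lambda_3^2/(4\beta)\quad\text{on }\mathcal C.$$
Letting $1/p\downarrow\lambda_1$ and $\theta\downarrow\lambda_3$ in (11) gives $\sup_{p,\theta}\mathcal A\ge\alpha$. This proves (2).

**Bounds on $\alpha_*$.** Let $\varsigma(q)=\min_{z>\sqrt q}\{z+z/(6(z^2-q))\}$. This function is strictly increasing, and expansion about $z=1/\sqrt6$ gives $\varsigma(q)^2=\frac23+4q+o(q)$ as $q\to0$.

For $q=\int(a-b)^2d\pi$, Jensen's inequality gives $s_z\ge\varsigma(q)$. The Gaussian bound on the differential entropy of $b-a$ gives $H_2\ge-\frac12\log(12eq)$. Hence
$$\alpha_*(\beta)\ge\inf_{q>0}\Big\{\beta\varsigma(q)^2+\big(-\tfrac12\log(12eq)\big)_+\Big\}>\frac{2\beta}3.$$
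As $\beta\to\infty$, the minimizer is $q\sim1/(8\beta)$, and the infimum is $\frac{2\beta}3+\frac12\log\frac{2\beta}3+o(1)$.

For the matching upper bound, take $z=1/\sqrt6$ and $a$ uniform on $[-1/\beta,1/\beta]$. Let $b-a$ be an independent $\mathcal N(0,1/(8\beta))$ variable conditioned on $[-\frac15,\frac15]$. Then
$$H_1=O(\log\beta),\qquad H_2=\tfrac12\log\tfrac{2\beta}3-\tfrac12+o(1),\qquad\beta s_z^2=\tfrac{2\beta}3+\tfrac12+o(1).$$

Finally, if $\alpha_*(\beta)<C\beta$, some $\pi$ carried by $\{|a-b|<\sqrt C\}$ has $\mathrm{KL}(\pi\|\gamma^{\otimes2})=H_1+H_2<2C\beta$. This entropy is at least $-\log\gamma^{\otimes2}(|a-b|<\sqrt C)>0$, so $\beta$ cannot be arbitrarily small. Part 3 follows.

**Failure above the threshold.** Let $\alpha>\alpha_*(\beta)$. By (1), there are $s,k_1,k_2$ as in Lemma B.4 and $r_0\in(0,1/2]$ with $\max\{k_1,k_2+\beta s(s+2r_0)\}<\alpha$. Lemma B.5(b) gives part 2.

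**Storage below the threshold.** We need two more lemmas.

**Lemma B.6.** *Fix $\Lambda>0$. Uniformly over $\Lambda$-Lipschitz functions $f_1,\dots,f_n$ on $\mathbb R$,*
$$\mathbb E\exp\Big\{\sum_uf_u(g_u(\xi))\Big\}\le e^{o(n)}\sup_{l\in\mathbb Z}\ e^{-|l|}\prod_u\int e^{f_u(x+l/\sqrt n)}\gamma(dx).$$

*Proof.* Mollifying at scale $\varepsilon$ changes each side by a factor of at most $e^{\Lambda\varepsilon n}$. As $\varepsilon$ is arbitrary, we may assume that the first three derivatives of the $f_u$ are bounded by a constant.

Replace the coordinates of $\xi$ one at a time by independent variables with law $\gamma$. As a function $F(t)$ of one coordinate, the integrand satisfies $|F'''(t)|\le Cn^{-3/2}F(t)$ and $|\log(F(t)/F(0))|\le C|t|$. The two laws share their first two moments. By Taylor's formula, each replacement changes the expectation by a factor $1+O(n^{-3/2})$. The total factor is $e^{O(\sqrt n)}$.

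With Gaussian coordinates, $g$ has the law of $\sqrt{1-2/n}\,Z+n^{-1/2}Z_0\mathbf 1$, where $(Z_0,Z)\sim\gamma^{\otimes(n+1)}$. The density of $\sqrt{1-2/n}\,Z$ is at most $(1-2/n)^{-n/2}=O(1)$ times that of $Z$. Rounding $Z_0$ to the nearest integer $l$ costs a factor $e^{\Lambda\sqrt n}$. The claim follows because $\mathbb Ee^{|l|}<\infty$. ∎

**Lemma B.7.** *Let $F(\xi)=\mathbb E_{\xi'}\exp\{-\beta n\|X(\xi-\xi')\|_{\rm op}^2\}$. If $0<\alpha<\alpha_*(\beta)$, then $\mathbb P(F(\xi)>e^{-\alpha n})\le e^{-\alpha n}$.*

*Proof.* Fix $\alpha<\alpha'<\alpha''<\alpha_*(\beta)$ and $M$ with $\beta M^2>\alpha'$. Define $\Phi^K$ and $\mathcal A^K$ as in Theorem 3.2(3), with $\psi_z^K$ in place of $\psi_z$. Then $\mathcal A^K$ is continuous in $z\in\mathbb R$. By dominated convergence, it increases with $K$ to $\mathcal A$ for $z>0$ and to $+\infty$ for $z\le0$.

By (2) and compactness, we can choose one $K$ and finitely many pairs $(p,\theta)$ so that each $z\in[-M-1,M+1]$ has $\mathcal A^K(z,p,\theta)>\alpha''$ for one of the pairs. Assign such a pair to each $z$. Choose $\varepsilon>0$ with $2\varepsilon\theta\le\alpha''-\alpha'$ for all the pairs. Choose a finite grid of points $(z,t)$ on which the minimum defining $E_K(\mu)$ is attained within $\varepsilon$, for every $\mu$.

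Let $\mathcal B$ be the exceptional event of Lemma B.2(b) for $\zeta=\xi-\xi'$. Write $g=g(\xi)$, $g'=g(\xi')$ and $d=\|X(\zeta)\|_{\rm op}$. Outside $\mathcal B$, either $d\ge M$, or $d\ge n^{-1}\sum_u\psi_z^K(g_u-g_u'-t)-2\varepsilon$ at some grid point. Since $\beta d^2\ge\theta d-\theta^2/(4\beta)$,
$$F(\xi)\le\mathbb P(\mathcal B\mid\xi)+e^{-\alpha'n}+\sum_{(z,t)}F_{z,t},\qquad F_{z,t}=e^{n(\theta^2/(4\beta)+2\varepsilon\theta)}\,\mathbb E_{\xi'}e^{-\theta\sum_u\psi_z^K(g_u-g_u'-t)}.\tag{12}$$
By Lemma B.6, the last expectation is at most
$$e^{o(n)}\sup_{l\in\mathbb Z}e^{-|l|}\prod_u\Phi^K(g_u-t-l/\sqrt n).$$
Raise this to the power $p$ and bound the supremum by a sum over $l$. Since $\log\Phi^K$ is Lipschitz, Lemma B.6 applies again, now to $\xi$:
$$\mathbb EF_{z,t}^p\le e^{np(\theta^2/(4\beta)+2\varepsilon\theta)+o(n)}\Big(\sup_{y\in\mathbb R}\int\Phi^K(a+y)^p\,\gamma(da)\Big)^n.$$
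By two applications of (F5), the integral is an even log-concave function of $y$, so it is largest at $y=0$. Hence
$$\mathbb EF_{z,t}^p\le e^{n(2p\varepsilon\theta-(p+1)\alpha'')+o(n)}\le e^{-n(p\alpha'+\alpha'')+o(n)}.$$
Markov's inequality gives $\mathbb P(F_{z,t}>e^{-\alpha'n})\le e^{-\alpha''n+o(n)}$. It also shows that $\mathbb P(\mathcal B\mid\xi)\le e^{-\alpha'n}$ except with probability $e^{\alpha'n-c_1n^2}$. The lemma follows because (12) has a bounded number of terms. ∎

To prove part 1, take $\alpha<\alpha'<\alpha_*(\beta)$. By Lemmas B.7 and B.2(a) and union bounds, w.h.p. $F(\xi_i)\le e^{-\alpha'n}$ and $d_{ij}>1/2$ for all $i\ne j$. Choose $r_0\in(0,1/8]$ with $(1-4r_0)\alpha'>\alpha$, and put
$$V_{ij}=e^{-(1-4r_0)\beta nd_{ij}^2}\,\mathbb 1\{d_{ij}>1/2\},\qquad 2\delta=\min\{\beta/8,\ (1-4r_0)\alpha'-\alpha\}.$$
For $r\le r_0$ and $d>1/2$, we have $d(d-2r)\ge(1-4r_0)d^2$. So $S_i\le\sum_{j\ne i}V_{ij}$ on the event above.

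Condition on a value of $\xi_i$ with $F(\xi_i)\le e^{-\alpha'n}$. The variables $e^{2\delta n}V_{ij}$, $j\ne i$, are then independent and lie in $[0,1]$. By Jensen's inequality, their means sum to at most $Ne^{2\delta n}F(\xi_i)^{1-4r_0}\le1$. The exponential of their sum therefore has mean at most $e^{e-1}$, and
$$\mathbb P\Big(\sum_{j\ne i}V_{ij}>e^{-\delta n}\ \Big|\ \xi_i\Big)\le\exp\{2-e^{\delta n}\}.$$
A union bound over $i$ shows that w.h.p.
$$S_i\le e^{-\delta n}\quad\text{for all }i.\tag{13}$$
Lemma B.1 completes the proof. ∎

### B.5 Proof of Theorem 3.3

**1. Large radii.** For the second claim, choose $\sqrt{2/3}<s<2r$ and apply (7) and Lemma B.5(a). The midpoint of the two resulting memories lies in both basins.

For the first claim, let $s=2r+1$. By (3), $d_{12}\le s$ implies $\|g(\xi_1-\xi_2)\|_\infty\le s$. Condition on the edges among the first $\lfloor n/2\rfloor$ nodes. The corresponding coordinates of $g$ are then independent, and each is a constant plus a sum converging in law to $\gamma$. Each lies in $[-s,s]$ with probability bounded away from one, uniformly in the conditioning. Thus $\mathbb P(d_{12}\le s)\le e^{-c'n}$ for some $c'>0$.

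For $c<\min\{c',\beta_0\}/2$, w.h.p. all $d_{ij}$ exceed $s$. Then $S_i\le Ne^{-\beta n}\le e^{-\beta n/2}$, and Lemma B.1 applies.

**2. Small radii.** With $C_1\ge1$ as in B.3, we have $\mathbb P(d_{12}\le3r)\le\operatorname{vol}(\mathcal K_{3r})\le(3C_1r)^m$. For $c=1/(6C_1)$, all $d_{ij}$ exceed $3r$ with probability at least $1-2^{-m}$. Put $y=\beta nr^2$, so that $y\ge n^2\log(2/r)\ge\log N$. Then $S_i\le Ne^{-3y}\le e^{-2y}$. Both $\sqrt nS_i/r$ and $\beta n^2S_i$ are at most $nr^{-2}e^{-y}\le nr^{-2}(r/2)^{n^2}\to0$, so Lemma B.1 applies.

Conversely, by (10), a maximal $r$-separated subset of $\Omega$ has size $M\le(4C_1/r)^m$. Assigning each point to a nearest center partitions $\Omega$ into $M$ cells. Two memories in one cell both have its center in their basins. By Maclaurin's inequality, the probability that $N$ independent samples occupy distinct cells is largest when the cells are equally likely. It is thus at most $e^{-N(N-1)/(2M)}$, which tends to zero for $C=8C_1$. ∎

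### B.6 Proof of Theorem 3.4

By (9) or (13), there is $\eta>0$ with $S_i\le e^{-2\eta\beta n}$ for all $i$. Lemma B.1 gives
$$\|L^{(t)}-L_i\|_{\rm op}\le nS_i,\qquad\|L^{(t)}-L_i^\star\|_{\rm op}\le2r\sqrt n\,(8\beta n^2S_i)^t.$$
These imply the stated bounds for large $n$. The eigenvalue bound is Weyl's inequality. The diffusion bound follows from
$$e^{-\tau L}-e^{-\tau L'}=\int_0^\tau e^{-(\tau-s)L}(L'-L)e^{-sL'}\,ds$$
and the positive semidefiniteness of Laplacians. ∎
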